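# Exact minimax and simultaneous rates of testing over ordered classes of signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian sequence model we test $f=0$ against $f\in\mathcal F$, $\|f\|\ge\rho$. We assume only that $\mathcal F$ is stable when coefficients are shrunk, and when they are either moved to smaller indices or permuted within geometric blocks. For every such class we give an explicit non-asymptotic formula for the minimax separation rate. This settles the case of $\ell_p$-bodies with arbitrary semi-axes. We then find the exact constant, uniformly over all these classes: at a small level $\alpha$, the minimax radius is the largest norm of a signal of $\mathcal F$ whose blockwise Kullback information is at most $\ln(1/\alpha)$. Finally, for an arbitrary family of classes, we characterize by a series criterion the radii that one test can attain simultaneously, again with the exact constant.

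*Keywords:* adaptive testing; Besov body; exact constant; Kraft inequality; $\ell_p$-body; minimax separation rate

## 1. Introduction

Suppose that we observe
$$Y_i=f_i+\sigma\varepsilon_i,\qquad i\ge1,$$
where $f\in\ell_2$ is unknown, $\sigma$ is known and the $\varepsilon_i$ are independent standard Gaussian variables. Let $P_f$ be the law of $Y$. Regression with $N$ observations corresponds to classes supported by the first $N$ coordinates, the other coordinates serving only as randomization.

Fix error probabilities $\alpha,\delta>0$ with $\alpha+\delta\le1/2$. For a test $\phi$ of $f=0$ and a set $\mathcal F\subset\ell_2$, put
$$\rho(\phi,\mathcal F)=\inf\{\rho>0:\ P_f(\phi=0)\le\delta\ \text{ for all } f\in\mathcal F \text{ with } \|f\|\ge\rho\}.$$
The minimax separation rate $\rho(\mathcal F,\alpha)$ is the infimum of this quantity over level-$\alpha$ tests. We want to compute it and, for a family of classes $\mathcal F_\lambda$, to describe the possible families $(\rho(\phi,\mathcal F_\lambda))_\lambda$.

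These questions have mostly been studied class by class. Asymptotic rates, and in many cases exact constants, are known for ellipsoids, Besov bodies and sparse vectors (Ermakov 1991; Ingster 1993; Lepski and Spokoiny 1999; Ingster and Suslina 2003; Donoho and Jin 2004). Spokoiny (1996) showed that adaptation costs an iterated logarithm, and Ingster and Suslina (2003) give sharp versions for particular scales of bodies.

Baraud (2002) sought results free of asymptotics and of assumptions on the semi-axes, and obtained them for ellipsoids. For $\ell_p$-bodies with $p<2$, his bounds match under a restrictive decay condition, and otherwise up to a factor $(\ln N)^{1-p/2}$ in dimension $N$. He also showed that the cost of adaptation can be shared among orthogonal alternatives according to summable weights. Collier *et al.* (2017) found the rates for sparse vectors and $\ell_p$-balls, and Neykov (2023) those for quadratically convex sets. Jia and Polyanskiy (2025) give bounds for convex orthosymmetric sets up to logarithms, and Kim (2026) studies the dependence on the error probabilities. For general sets, following Abdalla *et al.* (2026), Zheng and Wang (2026) express the detection radius up to a constant factor as an optimum over all priors. That optimum remains to be evaluated for each class.

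We answer both questions for all classes with a simple stability property, which holds for every class considered by Baraud. Convexity and conditions on the decay are not needed. Theorem 1 and Proposition 1 show that, up to constants, the performances of all tests are parametrized by the sequences satisfying a Kraft inequality. Our main result, Theorem 2, replaces the constants by $1+\gamma$, for any $\gamma>0$. It applies when the level is small, or when adaptation forces the individual levels to be small. We make no claim about the exact constant for a single class at a fixed level.

Section 2 contains the non-asymptotic bounds and Section 3 their application to $\ell_p$-bodies. Section 4 deals with exact constants and simultaneous rates. The main proofs occupy Sections 5 and 6.

Throughout, $\xi$ is a standard Gaussian variable, $\ln_+=0\vee\ln$, and $r_{\mathcal F}=\sup_{f\in\mathcal F}\|f\|$. Note that $\rho(\phi,\mathcal F)\le r_{\mathcal F}$ for every test. The *energy* of a set of coefficients is the sum of their squares.

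## 2. Rates of testing over a regular class

### 2.1. The problem of interest

A non-empty class $\mathcal F$ is *solid* if $f\in\mathcal F$ and $|g_i|\le|f_i|$ for all $i$ imply $g\in\mathcal F$.

It is *ordered* if it contains, with $f$, every $g$ such that $|g_i|\le|f_{\iota(i)}|$ on the support of $g$, where $\iota$ is an injection defined on this support with $\iota(i)\ge i$. Examples are the $\ell_p$-bodies with non-increasing semi-axes and the $k$-sparse vectors of $\mathbb R^N$. Unions and intersections of ordered classes are ordered.

A partition of $\{1,2,\dots\}$ into consecutive blocks $I_0,I_1,\dots$ is *geometric* if the sizes $n_l=|I_l|$ satisfy $A^{-1}\beta^l\le n_l\le A\beta^l$ for some $A,\beta>1$. A class is *symmetric* for this partition if it is solid and invariant under permutations within the blocks. Besov bodies are symmetric for the dyadic partition $I_l=[2^l,2^{l+1}[$, whatever their weights and indices.

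We call $\mathcal F$ *regular* if it is ordered, or symmetric for the dyadic partition.

For an integer $D\ge1$, define the *truncated bias* and the penalty by
$$B(f,D)=\sum_{i>D}\Big[f_i^2\wedge\sigma^2\ln\frac iD\Big],\qquad B_{\mathcal F}(D)=\sup_{f\in\mathcal F}B(f,D),\qquad \operatorname{pen}(D,L)=\sigma^2\big(\sqrt{DL}+L\big).$$
A sequence $(L_j)_{j\ge0}$ in $]0,\infty]$ is a sequence of *$\alpha$-weights* if $\sum_je^{-L_j}\le\alpha$.

### 2.2. Lower bounds

**Theorem 1.** *For every level-$\alpha$ test $\phi$ there exist $\alpha$-weights $(L_j)$ such that, for every regular class $\mathcal F$,*
$$45\,\rho^2(\phi,\mathcal F)\ \ge\ r_{\mathcal F}^2\wedge\inf_{j\ge0}\big[B_{\mathcal F}(2^j)+\operatorname{pen}(2^j,L_j)\big].$$

The weights depend on the test but not on the class.

### 2.3. Upper bounds

Put $t_i=2\sqrt{\ln_+(i/D)}$ and
$$T_D=\sum_{i\ge1}\big(|Y_i|/\sigma-t_i\big)_+^2,\qquad \phi_{D,L}=\mathbf 1\big\{\sqrt{T_D}>\sqrt{E_0T_D}+\sqrt{2L}\big\}.$$
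Thresholded quadratic statistics of this kind appear in Spokoiny (1996) and Collier *et al.* (2017).

**Proposition 1.** *Let $L\ge\ln(1/\alpha)$. The test $\phi_{D,L}$ has level $e^{-L}$, and $P_f(\phi_{D,L}=0)\le\delta$ whenever*
$$\|f\|^2\ge8B(f,D)+36\operatorname{pen}\big(D,L+\ln(1/\delta)\big).$$

Thus, for any $\alpha$-weights, $\sup_j\phi_{2^j,L_j}$ has level $\alpha$ and attains the bound of Theorem 1 up to a factor depending only on $\delta$. Every test is therefore dominated, up to that factor and on all regular classes at once, by a test of this form. Since $L_j\ge\ln(1/\alpha)$, we also obtain the minimax rate.

**Corollary 1.** *For a regular class $\mathcal F$, let*
$$\rho_*^2=r_{\mathcal F}^2\wedge\inf_{D\ge1}\big[B_{\mathcal F}(D)+\operatorname{pen}(D,\ln(1/\alpha))\big].$$
*Then $\rho_*^2/45\le\rho^2(\mathcal F,\alpha)\le36\,(1+\log_2(1/\delta))\,\rho_*^2$.*

The trade-off between a bias and $\sigma^2\sqrt D$, familiar for ellipsoids, is thus valid for every regular class once the bias is truncated.

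## 3. Minimax rates of testing over an $\ell_p$-body

Let $1=a_1\ge a_2\ge\dots\ge0$ and $\mathcal E_{a,p}(R)=\{f:\sum_i|f_i/a_i|^p\le R^p\}$, where $f_i=0$ if $a_i=0$.

**Corollary 2.** *Let $0<p\le2$ and*
$$\varrho^2=\sup_{k\ge1,\ D\ge k^2}\Big[\sigma^2k\ln\Big(1+\frac D{k^2}\Big)\wedge R^2a_D^2k^{1-2/p}\Big],$$
*the supremum being over integers. Then $\varrho^2\le\rho^2(\mathcal E_{a,p}(R),\alpha)\le C\varrho^2$, where $C$ depends only on $\alpha$ and $\delta$.*

*Proof.* Take $\sigma=1$. By Theorem 1 of Baraud (2002), which holds for $\alpha+\delta\le0.59$, no level-$\alpha$ test has power $1-\delta$ at all $k$-sparse vectors of $\mathbb R^D$ of a given energy $v\le k\ln(1+D/k^2)$. By Hölder's inequality these vectors lie in the body if $v\le R^2a_D^2k^{1-2/p}$. This gives the lower bound.

The upper bound is trivial if $\varrho=R$. Otherwise $\varrho<R$, and the choice $k=D=1$ shows that $\varrho^2\ge\ln2$. Let $D=\lceil9\varrho^4\rceil$ and let $f$ belong to the body. For $i>D$ with $a_i>0$, put
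$$g_i^2=f_i^2\wedge\ln(i/D),\qquad k=\lfloor\varrho^2/\ln(1+i/D)\rfloor+1.$$
Then $k^2\le D$, so that $k\ln(1+i/k^2)>\varrho^2$. The definition of $\varrho$ therefore forces $(Ra_i)^p\le\varrho^pk^{1-p/2}$. Moreover $kg_i^2\le2\varrho^2$: this follows from the definition of $k$ if $k\ge2$, and from $|g_i|\le Ra_i\le\varrho$ if $k=1$. Hence
$$g_i^2\le\Big|\frac{f_i}{Ra_i}\Big|^p\varrho^p(kg_i^2)^{1-p/2}\le2\varrho^2\Big|\frac{f_i}{Ra_i}\Big|^p.$$
Summing gives $B(f,D)\le2\varrho^2$, and Proposition 1 applies. $\square$

Baraud's lower bound uses only $k=\lceil\sqrt D\rceil$, and is at most of order $\sigma^2(R/\sigma)^p$. It can miss the true rate by a power of $\sigma$. For example, let $a_i=(\ln ei)^{-s}$ with $0<s<1/p-1/2$. For $\sigma\le R$, the order of $\varrho^2$ is given by $k=1$ and equals $\sigma^2(R/\sigma)^{2/(1+2s)}$, where $2/(1+2s)>p$.

## 4. Simultaneous rates of testing and exact constants

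Fix a geometric partition. To a signal $f$ we attach the probabilities
$$Q_l=\frac1{2n_l}\sum_{i\in I_l}\big[\mathcal N(f_i/\sigma,1)+\mathcal N(-f_i/\sigma,1)\big]$$
on the real line. With $\mathrm{KL}$ denoting the Kullback–Leibler divergence, put
$$K(f)=\sum_lK_l(f),\qquad K_l(f)=n_l\,\mathrm{KL}\big(Q_l,\mathcal N(0,1)\big).$$
The *exponent* of a class at radius $\rho$ is
$$K_{\mathcal F}(\rho)=\inf\{K(f):f\in\mathcal F,\ \|f\|\ge\rho\},\qquad\inf\varnothing=\infty.$$
Given any family of classes $\mathcal F_\lambda$ and radii $\rho_\lambda>0$, we group the radii by octaves. For $j\in\mathbb Z$ and $\kappa\ge1$, let
$$L_j(\kappa)=\inf\big\{K_{\mathcal F_\lambda}(\kappa\rho_\lambda):\ 2^j\le\rho_\lambda/\sigma<2^{j+1}\big\}.$$

**Theorem 2.** *Let $\gamma\in\,]0,1]$. Assume one of the following:*

- *the classes $\mathcal F_\lambda$ are symmetric for the chosen partition;*
- *they are ordered and $n_l=\lceil\beta^l\rceil$ with $1<\beta\le\beta_\gamma$, where $\beta_\gamma$ depends only on $\gamma$.*

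*There exist $L_*$ and $\alpha_*>0$, depending only on $\gamma$, $\delta$ and the partition, with the following properties.*

*(i) If a level-$\alpha$ test satisfies $\rho(\phi,\mathcal F_\lambda)\le\rho_\lambda$ for all $\lambda$, then*
$$\sum_{j:\ L_j(1+\gamma)\ge L_*}e^{-L_j(1+\gamma)}\le\alpha.$$

*(ii) If $\sum_je^{-L_j(1)}\le\alpha$ and $L_j(1)\ge L_*$ for all $j$, then some level-$\alpha$ test satisfies $\rho(\phi,\mathcal F_\lambda)\le(1+\gamma)\rho_\lambda$ for all $\lambda$.*

*When $\alpha\le\alpha_*$, both restrictions involving $L_*$ can be omitted.*

**Corollary 3.** *Let $\mathcal F$ be as in Theorem 2, let $\alpha\le\alpha_*$, and put*
$$\rho_K=\sup\{\|f\|:\ f\in\mathcal F,\ K(f)\le\ln(1/\alpha)\}.$$
*Then $(1+\gamma)^{-2}\rho_K\le\rho(\mathcal F,\alpha)\le(1+\gamma)\rho_K$.*

*Proof.* If $\rho>\rho_K$, then $K_{\mathcal F}(\rho)\ge\ln(1/\alpha)$ and (ii) applies. If $\rho>\rho(\mathcal F,\alpha)$, then (i) gives $K_{\mathcal F}((1+\gamma)\rho)\ge\ln(1/\alpha)$. Since $K(tf)\ge t^2K(f)$ for $t\ge1$ (Lemma 2 below), $\rho_K\le(1+\gamma)^2\rho$. $\square$

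These statements are uniform in $\sigma$ and in the classes. Corollary 3 is a nonparametric counterpart of the theorem of Hoeffding (1965) on multinomial tests. The functional $K$ replaces the Hilbert norm that Ingster and Suslina (2003) attach to product priors, and it covers dense and sparse signals by one formula. For illustration, take $\sigma=1$. An energy $v\ll n$ spread evenly over a block of size $n$ gives $K\sim v^2/(4n)$. A single coefficient $z$ well above $\sqrt{2\ln n}$ gives $K\approx z^2/2-\ln n$.

Theorem 2 also identifies what one pays for in adaptation. Classes whose radii lie in the same octave share a single term of the series, however many and however different they are. Across octaves, the Bonferroni correction cannot be improved. If the radii occupy $N$ octaves with a common exponent $L$, the condition reads $L\ge\ln(N/\alpha)$. For $N$ of order $\ln(1/\sigma)$, this is Spokoiny's iterated logarithm with its exact constant.

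## 5. Proof of Theorem 1 and Proposition 1

From now on $\sigma=1$.

### 5.1. Preliminary results

Let $H_z(y)=e^{-z^2/2}\cosh(zy)$, so that $E[H_z(\xi)H_{z'}(\xi)]=\cosh(zz')$. The *orbit* of a finitely supported $g$ is the set of signals obtained from $g$ by changing signs and permuting within blocks. Let $\Lambda_g$ be the likelihood ratio of the uniform prior on the orbit. It is the average of $\prod_iH_{g_{\pi(i)}}(Y_i)$ over these permutations $\pi$.

The next bound is of a standard type; compare Lemma 2 of Zheng and Wang (2026).

**Lemma 1.** *If $a_{ik}\ge0$ and $\pi$ is a uniform permutation of $\{1,\dots,n\}$, then*
$$E\prod_i(1+a_{i\pi(i)})\le\exp\Big(\frac en\sum_{i,k}a_{ik}\Big).$$

*Proof.* Expand the product. A prescribed set of $h$ matches has probability at most $(n-h)!/n!\le(e/n)^h$. The terms of degree $h$ therefore contribute at most $(en^{-1}\sum a_{ik})^h/h!$. $\square$

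If $\phi$ has level $\alpha$, $\Lambda\ge0$ and $E_0\Lambda\le1$, the Cauchy–Schwarz inequality gives
$$E_0[\Lambda\phi]\le\alpha+\sqrt{\alpha\operatorname{Var}_0\Lambda}.\tag{1}$$
In particular, if $\Lambda$ is the likelihood ratio of a prior carried by signals at which $\phi$ has power at least $1-\delta$, then
$$E_0\Lambda^2\ge1+\frac1{4\alpha}\ge\alpha^{-1/2}.\tag{2}$$

### 5.2. Proof of Theorem 1

We use the dyadic partition. Let $\mathcal G_j$ be the set of finitely supported $g$ with $g_i^2\le(l+1-j)_+(\ln2)/2$ for all $l$ and $i\in I_l$.

Let $g\in\mathcal G_j$ and $g'\in\mathcal G_{j'}$ with $j\le j'$, and let $v_l,v'_l$ be their energies in block $l$. Lemma 1 and the inequality $\cosh x-1\le x^2e^{|x|}/2$ give
$$\ln E_0[\Lambda_g\Lambda_{g'}]\le\frac e2\sum_{l\ge j'}2^{-l}v_lv'_l\,2^{(l+1)/2-(j+j')/4}\le2uu'\,2^{-|j-j'|/4},\tag{3}$$
where $u=2^{-j/2}\|g\|^2$ and $u'=2^{-j'/2}\|g'\|^2$.

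*The weights.* Say that $g$ is *detected* if $\phi$ has power at least $1-\delta$ on its whole orbit. Put
$$w_j=\inf\{\|g\|^2:\ g\in\mathcal G_j\text{ is detected}\},\qquad x_j=(2^{-j}w_j^2)\wedge w_j.$$
By (2), (3) and the bound $E_0\Lambda_g^2\le e^{\|g\|^2}$, we have $x_j\ge\frac14\ln(1/\alpha)$.

Choose detected $g^{(j)}\in\mathcal G_j$ for finitely many $j$. Put $u_j=2^{-j/2}\|g^{(j)}\|^2$, $Z=\sum_je^{-2u_j^2}$ and $p_j=e^{-2u_j^2}/Z$. We apply (2) to $\sum_jp_j\Lambda_{g^{(j)}}$. Using (3) and $e^{sx}-1\le se^x$ for $s\in[0,1]$, we get
$$\frac1{4\alpha}\le\sum_{j,j'}p_jp_{j'}2^{-|j-j'|/4}e^{u_j^2+u_{j'}^2}\le12\sum_jp_j^2e^{2u_j^2}=\frac{12}Z.$$
Hence $\sum_j\exp(-2\cdot2^{-j}w_j^2)\le48\alpha\le24$. When $x_j=w_j$ we have $x_j\ge2^j$. It follows that $\sum_je^{-2x_j}\le25$, and so
$$\sum_je^{-30x_j}\le25\alpha^7\le\alpha/2.$$
Thus $L_0=L_1=\ln(4/\alpha)$ and $L_j=30x_{j-2}$ for $j\ge2$ are $\alpha$-weights.

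*The bound.* Let $\mathcal F$ be regular. We may assume that there is $\rho$ with $\rho(\phi,\mathcal F)<\rho<r_{\mathcal F}$. We claim that
$$B_{\mathcal F}(2^{j+1})>4\rho^2\quad\Longrightarrow\quad w_j\le\rho^2.\tag{4}$$
Take $f\in\mathcal F$ with $B(f,2^{j+1})>4\rho^2$ and put $h_i^2=[f_i^2\wedge\ln_+(i/2^{j+1})]/2$. If $\mathcal F$ is symmetric, keep $h$. If it is ordered, fill each block $l$ with the larger half of the coefficients of $h$ in block $l+1$. In both cases the energy exceeds $\rho^2$. Truncating and rescaling gives $g\in\mathcal G_j$ of norm $\rho$ whose orbit lies in $\mathcal F$. This proves (4).

Since the $x_j$ are bounded below, $w_j\to\infty$. So there is a least $j\ge1$ with $B_{\mathcal F}(2^j)\le4\rho^2$. If $j\ge2$, then $w_{j-2}\le\rho^2$ by (4), and
$$\operatorname{pen}(2^j,L_j)\le(\sqrt{120}+30)w_{j-2}\le41\rho^2.$$
If $j=1$, apply (2) to a single signal of $\mathcal F$ of norm $\rho$. This gives $\rho^2\ge\frac12\ln(1/\alpha)$, whence $\operatorname{pen}(2,L_1)\le12\rho^2$. Letting $\rho$ decrease to $\rho(\phi,\mathcal F)$ completes the proof. $\square$

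### 5.3. Proof of Proposition 1

Let $\mu_f=E_fT_D$. Since $E(|\xi|-t)_+^2\le e^{-t^2/2}$, we have $\mu_0\le2D$.

The function $x\mapsto E(|x+\xi|-t)_+^2$ is even. Its second derivative is $2P(|x+\xi|>t)$, which is non-negative, and at least $1$ when $|x|\ge t$. Therefore
$$\mu_f-\mu_0\ge\frac12\sum_i(|f_i|-t_i)_+^2\ge\frac{\|f\|^2}4-2B(f,D).$$
With $L'=L+\ln(1/\delta)\ge1$, the assumption on $f$ yields $\sqrt{\mu_f}>\sqrt{\mu_0}+3\sqrt{L'}$.

Now $\sqrt{T_D}$ is the distance from $Y$ to a box, so it is 1-Lipschitz. The Gaussian Poincaré inequality gives $\sqrt{\mu_f}-1\le E_f\sqrt{T_D}\le\sqrt{\mu_f}$. By Gaussian concentration, each one-sided deviation of size $\sqrt{2x}$ has probability at most $e^{-x}$. Both claims follow, because $1+\sqrt{2L}+\sqrt{2\ln(1/\delta)}\le3\sqrt{L'}$. $\square$

## 6. Proof of Theorem 2

Define $\tau\le1/10$ by $(1+\tau)^9=1+\gamma$. The constants $c,C>0$ depend only on $\tau$ and the partition. The number $L$ is large, and $o(\cdot)$ refers to $L\to\infty$, uniformly in the signals and radii involved.

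The main step is Lemma 5. It shows that, after a small loss of norm, an amount $\Gamma$ of information is carried by only $O(\sqrt\Gamma)$ blocks, all near the index $\|f\|^4$. Searching for these blocks then costs $o(\Gamma)$, while signals of very different norms are essentially independent.

### 6.1. Properties of $K$

Let $\psi(x)=(1+x)\ln(1+x)-x$ for $x\ge-1$. Then $\psi(x)\le x^2$, and $\psi(x)$ is of the same order as $|x|\ln(1+|x|)$. For a signal $g$ and a block $I_l$ of size $n$, put
$$X_l=\frac1n\sum_{i\in I_l}(H_{g_i}-1),\qquad v=\sum_{i\in I_l}g_i^2,\qquad m=\frac1n\sum_{i\in I_l}(g_i^2\wedge1).$$
Functions on the line are evaluated at $\xi$ inside expectations, so that $K_l(g)=nE\psi(X_l)$. Let also $q(g)=\sum_ln_lE[(X_l')^2/(1+X_l)]$.

**Lemma 2.**

*(a) $K_l(g)$ is non-decreasing in each $|g_i|$.*

*(b) $c\,[(v^2/n)\wedge v]\le\frac v2-\frac n2\ln(1+\frac vn)\le K_l(g)\le\frac v2$. If $|g_i|\le z$ on $I_l$, then $K_l(g)\le v^2e^{z^2}/n$.*

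*(c) $nm^2\le CK_l(g)$ and $n^{-1}\sum_{i\in I_l}|H_{g_i}-1|\le|X_l|+2m$.*

*(d) If the $g^{(k)}$ have disjoint supports, then $K_l(\sum_kg^{(k)})^{1/2}\le C\sum_kK_l(g^{(k)})^{1/2}$.*

*(e) For finitely supported $g$, we have $t\,\partial_tK(tg)=q(tg)\ge2K(tg)$, and $q(tg)$ is non-decreasing in $t>0$. Consequently $K(tg)\ge t^2K(g)$ for all $g$ and $t\ge1$.*

*Proof.* (a) The derivative in $g_i\ge0$ is the derivative at $g_i$ of $z\mapsto E\ln(1+X_l(z+\xi))$, with $X_l$ held fixed. It is non-negative because $X_l$ is even and non-decreasing on $\mathbb R_+$.

(b) The lower bound holds because the Gaussian law maximizes entropy for a given second moment. The upper bounds follow from convexity and from $nEX_l^2=n^{-1}\sum_{i,k}(\cosh(g_ig_k)-1)$.

(c) We have $P(|\xi|\le1)-P(|z+\xi|\le1)\ge c(z^2\wedge1)$, so the first bound follows from Pinsker's inequality. The second follows from $(1-H_z)_+\le z^2\wedge1$.

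(d) $X_l$ is additive over disjoint supports, and $\sqrt{x\ln(1+x)}$ is increasing and subadditive on $\mathbb R_+$. Apply Minkowski's inequality.

(e) Shrinking $g$ acts on $1+X_l$ as the Ornstein–Uhlenbeck semigroup. The statements are de Bruijn's identity, the Gaussian logarithmic Sobolev inequality and the decay of Fisher information along this semigroup (Bakry *et al.* 2014, Chapter 5). $\square$

The information carried by large coefficients grows much faster than (e) indicates.

**Lemma 3.** *Let $g$ have $k\ge1$ non-zero coefficients in $I_l$, all equal to $z\ge C$. Then*
$$K_l((1+\tau)g)\ge c\,\big[z^2\wedge e^{\tau z/16}K_l(g)\big].$$

*Proof.* Put $p=k/n$, $u=\ln p+z^2/2$ and $G(x)=E\ln(1+e^{x+z\xi})$. Since $E\ln(1+X_l)\le0$ and $H_z(y)\le e^{z|y|-z^2/2}$,
$$K_l(g)\le kE\ln\big(1+pH_z(z+\xi)\big)\le2kG(u).$$
Let $z'=(1+\tau)z$. Where $H_{z'}\ge2$, we have $\psi(p(H_{z'}-1))\ge cpH_{z'}\ln(1+pH_{z'})$. For $\xi\ge0$ and $z$ large,
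$$\ln H_{z'}(z'+\xi)\ge z^2/2+z\xi+\tau z^2/2\ge\ln2.$$
The event $\{\xi\ge0\}$ carries at least half of the expectation defining $G$. Hence $K_l((1+\tau)g)\ge ckG(u+\tau z^2/2)$.

If $u\ge-\tau z^2/4$, we conclude from $G(x)\ge x$. Otherwise, note that $\ln(1+e^x)$ is log-concave, and so is its Gaussian convolution $G$. Thus $G'/G\ge G'(0)/G(0)\ge1/(4z)$ on $\mathbb R_-$, which gives $G(u+\tau z^2/4)\ge e^{\tau z/16}G(u)$. $\square$

**Lemma 4.** *If $g$ is finitely supported and $K(g)\le1$, then $E_0|\Lambda_g-1|\le C\sqrt{K(g)}$.*

*Proof.* We use a truncated second moment, in the manner of Ingster and Suslina (2003). For $i\in I_l$, let $\tilde H_i$ equal $H_{g_i}$ on $\{X_l\le1\}$ and $H_{g_i}\wedge1$ elsewhere. Define $\tilde\Lambda\le\Lambda_g$ by replacing each $H_{g_i}$ by $\tilde H_i$. Then
$$E_0\tilde\Lambda=\prod_iE\tilde H_i\ge1-\sum_ln_lE[(1+X_l)\mathbf 1_{X_l>1}]\ge1-CK(g).$$
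Since $E\tilde H_i\le1$, we have $E\tilde H_i\tilde H_k\le1+a_{ik}$, where $a_{ik}=E|\tilde H_i-1||\tilde H_k-1|$. By Lemma 2(c) and its proof,
$$\frac1n\sum_{i,k\in I_l}a_{ik}\le nE\big(|X_l|\mathbf 1_{X_l\le1}+2m\big)^2\le CK_l(g).$$
Lemma 1 gives $E_0\tilde\Lambda^2\le e^{CK(g)}$. Hence $E_0(\tilde\Lambda-1)^2$ and $E_0(\Lambda_g-\tilde\Lambda)$ are both at most $CK(g)$. $\square$

### 6.2. Reduction of the problem

Fix $r\ge1$ and put $s_l=|\ln(n_l/r^4)|$. Any interval of length one contains at most $C$ of the $s_l$.

Call the integer powers of $1+\tau$ *grid points*, and let $z_0$ be the largest grid point not exceeding $1/L$. A signal is *rounded* if it is finitely supported and its non-zero coefficients are grid points. In each block we divide these coefficients into *groups*. There is one group for each value $z>z_0$, called its amplitude. All values at most $z_0$ form one further group, to which we assign the amplitude $z_0$.

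**Lemma 5.** *Let $r\le\|f\|\le5r$. There exist a rounded signal $g$ with*
$$g_i\le(1+\tau)^{-2}|f_i|,\qquad\|g\|\ge(1+\tau)^{-4}\|f\|,$$
*and a finite set $\mathcal C$ of blocks such that, with $\Gamma=L\vee\sum_{l\in\mathcal C}K_l((1+\tau)g)$:*

*(a) $\sum_{l\notin\mathcal C}K_l(g)=o(1)$;*

*(b) $|\mathcal C|\le C\sqrt\Gamma$, and $s_l\le C\Gamma$ for $l\in\mathcal C$;*

*(c) in the blocks of $\mathcal C$, each non-empty group has amplitude at most $C\Gamma$ and energy at least $cr^2\Gamma^{-4}$.*

*Proof.* Round the numbers $(1+\tau)^{-2}|f_i|$ down to the grid, and truncate far enough to lose only $o(r^2)$ of the energy. Then delete every group whose energy is less than $r^2w$, where for amplitude $z$ in block $l$
$$w=\frac1{L(1+s_l)^2(1+z)}.$$
The deleted energy is at most $Cr^2(\ln L)/L$, so the resulting $g$ has the required norm. Put
$$\mathcal C=\{l:\ s_l\le\sqrt L\ \text{ or }\ K_l(g)>s_l^{-2}\}.$$
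Property (a) is immediate. Write $s=s_l$ and $K_l^+=K_l((1+\tau)g)$.

*Large amplitudes.* By Lemma 2(b), a remaining group of amplitude $z\ge1$, taken alone, has information at least $ce^{-s}w^2$. Lemmas 3 and 2(a) then show that
$$z\le C(s+\ln L)\qquad\text{or}\qquad K_l^+\ge cz^2.\tag{5}$$

*Distant blocks.* We claim that
$$K_l^+\ge cs\qquad\text{if } l\in\mathcal C\text{ and }s>\sqrt L.\tag{6}$$
Suppose first that $n_l=r^4e^{-s}$, so that $r^2\ge e^{s/2}$. The block contains a group. By (5), either (6) holds or this group has amplitude at most $Cs$, and hence energy at least $cr^2s^{-5}$. In the latter case, Lemma 2(b) gives $K_l^+\ge ce^{s/2}s^{-10}$, which implies (6).

Suppose next that $n_l=r^4e^s$. By Lemma 2(b), the coefficients with $g_i^2\le s/2$ have information at most $Ce^{-s/2}$. If each group with $z^2>s/2$ had information at most $z^{-6}$, Lemma 2(d) would give
$$K_l(g)^{1/2}\le Ce^{-s/4}+Cs^{-3/2}<1/s,$$
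contradicting $l\in\mathcal C$. So one of these groups has information above $z^{-6}$. Lemma 3 gives $K_l^+\ge cz^2\ge cs/2$, proving (6).

By (6), the sum of the $s_l>\sqrt L$ over $l\in\mathcal C$ is at most $C\Gamma$. This yields (b). Property (c) follows from (b), (5) and the definition of $w$. $\square$

### 6.3. One test for each octave

**Proposition 2.** *For $r\ge1$ and $L$ large, there is a statistic $M_{r,L}\ge0$ with $E_0M_{r,L}\le1$ and the following property. If $\mathcal F$ is solid, $r\le\rho\le2r$ and $K_{\mathcal F}(\rho)\ge L$, then*
$$P_f(M_{r,L}<e^L)\le C/L\qquad\text{for all } f\in\mathcal F\text{ with }\|f\|\ge(1+\tau)^4\rho.$$

*Proof.* We mix product likelihood ratios according to their description length, in the spirit of Barron and Cover (1991). Let $\eta=1/L$.

*The statistic.* A *pattern* $\omega$ is a non-empty finite list of triples $(l,z,b)$, where $l$ is a block, $z$ a grid point and $b$ an integer. Each triple defines a proportion $x=r^2(1-\eta)^b/(n_lz^2)$. We require the proportions in each block to sum to at most one. For $t>0$, put
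$$\tilde X_l=\sum x\,(H_{tz}-1),\qquad S_{\omega,t}=\sum_l\sum_{i\in I_l}\ln\big(1+\tilde X_l(Y_i)\big),$$
the first sum being over the triples of block $l$. Then $E_0e^{S_{\omega,t}}=1$.

Encode a triple by the integers $l-l_r$, $\log_{1+\tau}z$ and $b$, where $l_r$ minimizes $s_l$. Give a pattern of length $N$ the weight $\varpi(\omega)=2^{-N}\prod[4(1+k^2)]^{-1}$, the product running over its $3N$ integers $k$. These weights sum to at most one. Let $\nu$ be the probability proportional to $dt/t$ on $[1+\tau,(1+\tau)^2]$, and set
$$M_{r,L}=\sum_\omega\varpi(\omega)\int e^{S_{\omega,t}}\,d\nu(t).$$

*The oracle statistic.* Shrink $f$ to norm $(1+\tau)^4\rho$ and apply Lemma 5. The resulting $g$ belongs to $\mathcal F$ and has norm at least $\rho$, so $K(g)\ge L$. Restrict $g$ to the blocks of $\mathcal C$; then $K(g)\ge L-1$. Write $K_t=K(tg)$. On the support of $\nu$,
$$K_t\ge\Gamma\ge(1+\tau)^2(L-1).$$
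Let $X_l$ and $m$ now refer to $tg$, and put $S_t=\sum_l\sum_{i\in I_l}\ln(1+X_l(Y_i))$. Under $P_{tg}$, the mean of $S_t$ is $K_t$. By the Poincaré inequality, its variance is at most $q(tg)$. Lemma 2(e) gives
$$\int\frac{q(tg)}{K_t^2}\,d\nu(t)\le C\int\frac{\partial_tK_t}{K_t^2}\,dt\le\frac CL.\tag{7}$$

*Approximation by a pattern.* For a group of $g$ with amplitude $z$ and energy $v$ in block $l$, put $p=v/(n_lz^2)$. In each block these numbers sum to at most one. Choose $b$ so that $(1-2\eta)p\le x\le(1-\eta)p$. This defines a pattern $\omega$ which does not depend on $t$. By Lemma 5, it has at most $C\sqrt\Gamma\ln\Gamma$ triples, and its integers are bounded by $C\Gamma^2$. Hence
$$\ln(1/\varpi(\omega))\le C\sqrt\Gamma\ln^2\Gamma=o(K_t).\tag{8}$$

Put $X_l^\circ=\sum p\,(H_{tz}-1)$. This differs from $X_l$ only through the group of amplitude $z_0$. The Hermite expansion of $H_z$ shows that $(H_z(y)-1)/z^2$ is within $Cz^2$ of $(y^2-1)/2$ in Gaussian $L^2$ for $z\le1$. Therefore $E(X_l-X_l^\circ)^2\le C\eta^4m^2$. The choice of the proportions gives
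$$1+\tilde X_l\ge\eta(2+X_l^\circ),\qquad|X_l^\circ-\tilde X_l|\le2\eta(|X_l^\circ|+2m).$$
Also $(X_l^\circ)^2/(2+X_l^\circ)\le C\psi(X_l)+C(X_l-X_l^\circ)^2$. Bounding the Kullback divergence by the $\chi^2$ divergence and using Lemma 2(c), we obtain
$$E_{tg}(S_t-S_{\omega,t})\le\sum_ln_lE\frac{(X_l-\tilde X_l)^2}{1+\tilde X_l}\le C\eta K_t.$$
On the other hand, the arithmetic–geometric mean inequality in each block gives
$$E_{tg}e^{S_{\omega,t}-S_t}=\prod_l\prod_{i\in I_l}E\Big[H_{tg_i}\frac{1+\tilde X_l}{1+X_l}\Big]\le1.$$
Thus $E_{tg}(S_t-S_{\omega,t})_+\le C\eta K_t+1$.

*The power.* The inequalities of Chebyshev and Markov now yield
$$P_{tg}\big(S_{\omega,t}<(1-\tau/2)K_t\big)\le C\,q(tg)/K_t^2+C/L.$$
The same bound holds under $P_f$, because $tg_i\le|f_i|$ and $S_{\omega,t}$ is non-decreasing in each $|Y_i|$. Outside this event, (8) gives $\varpi(\omega)e^{S_{\omega,t}}\ge2e^L$. By (7), Fubini's theorem and Markov's inequality, with probability at least $1-C/L$ this inequality holds on a set of $t$ of $\nu$-measure at least $1/2$. In that case $M_{r,L}\ge e^L$. $\square$

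### 6.4. A localized prior

**Proposition 3.** *Let $r\ge1$, $r\le\|f\|\le5r$ and $K(f)\le L$. There is a prior $\mu$, carried by signals of norm at least $(1+\tau)^{-6}\|f\|$ in the smallest symmetric class containing $f$, and a statistic $\Lambda$ such that:*

*(a) $0\le\Lambda\le e^{(1-\tau)L}$ and $E_0\Lambda\le1$;*

*(b) $\Lambda$ depends only on the $Y_i$ with $|\ln(i/r^4)|\le CL$;*

*(c) $\int E_\theta\phi\,d\mu(\theta)\le E_0[\Lambda\phi]+o(1)$ for every test $\phi$.*

*Proof.* Apply Lemma 5. Here $\Gamma=L$, and $K(g)\le(1+\tau)^{-4}L\le(1-2\tau)L$.

In a block of $\mathcal C$, call a non-zero value $z$ of $g$ *rare* if it occurs at most $\ln^2(L/(z\wedge1))$ times, and *common* otherwise. Delete the rare values $z\le z_0$, which removes energy $o(1)$. The total number of remaining rare coefficients is at most $C\sqrt L\ln^3L$.

Define a product prior $\mu_0$ on the blocks of $\mathcal C$. In a block of size $n$, each coordinate independently selects any given rare coefficient with probability $1/n$, any given common coefficient with probability $(1-\tau)/n$, and zero otherwise. It then receives a random sign. Let $\mathcal A$ be the event that:

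- each rare coefficient is selected exactly once;
- each common value of multiplicity $k$ is selected between $(1-2\tau)k$ and $k$ times.

In a block with $h$ rare coefficients, the first requirement has probability
$$\frac{n!}{(n-h)!\,n^h}\Big(1-\frac hn\Big)^{n-h}\ge e^{-2h}.$$
Conditionally on it, the count of a common value is binomial with mean $(1-\tau)k$. It violates the second requirement with probability at most $2e^{-ck}$. By the definition of common values and Lemma 5(b)–(c), these probabilities sum to $o(1)$. Hence $\mu_0(\mathcal A)\ge e^{-o(L)}$.

Let $\mu$ be the product of $\mu_0(\cdot\mid\mathcal A)$ on the blocks of $\mathcal C$ and the uniform prior on the orbit of $g$ on the other blocks. It is carried by the required class, and by signals of norm at least $\sqrt{1-2\tau}\,\|g\|\ge(1+\tau)^{-6}\|f\|$. By Lemmas 4 and 5(a), the law of the observations outside $\mathcal C$ is within $o(1)$ of the null law in total variation.

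Let $e^S$ be the likelihood ratio of $\mu_0$, and write $S=\sum_{l\in\mathcal C}\sum_{i\in I_l}\ln(1+X_l^\flat(Y_i))$. The likelihood ratio $\Lambda_0$ of $\mu_0(\cdot\mid\mathcal A)$ is at most $e^{S+o(L)}$.

By non-negativity of the Kullback divergence, $E_gS\le K(g)$. We also have $1+X_l^\flat\ge(1-\tau)(1+X_l)$ and $|(X_l^\flat)'|\le|X_l'|$. The Poincaré inequality and Lemma 2(e) therefore give
$$\operatorname{Var}_gS\le Cq(g)\le CK((1+\tau)g)\le CL.$$
Every $\theta\in\mathcal A$ is dominated coordinatewise by a block permutation of $g$. Since $S$ is invariant under these permutations and non-decreasing in each $|Y_i|$,
$$P_\theta\big(S>(1-3\tau/2)L\big)\le P_g\big(S>(1-3\tau/2)L\big)\le C/L.$$
Thus $\Lambda=\Lambda_0\mathbf 1\{S\le(1-3\tau/2)L\}$ satisfies (a) and (c). Property (b) follows from Lemma 5(b), since the indices in $I_l$ are of order $n_l$. $\square$

### 6.5. Conclusion of the proof

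*Part (ii).* Write $L_j=L_j(1)$. If $L_j=\infty$, the alternatives of octave $j$ are empty. Otherwise Lemma 2(b) gives $L_*\le L_j\le2^{2j+1}$, so $j\ge0$. Reject when $M_{2^j,L_j}\ge e^{L_j}$ for some such $j$. By Markov's inequality this test has level $\alpha$. By Proposition 2 it has the required power, provided that $L_*$ is large.

*Part (i), symmetric classes.* Write $L_j=L_j(1+\gamma)$. For a large integer $L$, let $\mathcal J(L)=\{j\ge0:L_j<L\}$.

For $j\in\mathcal J(L)$ there exist $\lambda$ with $\rho_\lambda$ in octave $j$ and $f\in\mathcal F_\lambda$ such that $\|f\|=(1+\tau)^9\rho_\lambda$ and $K(f)<L$. Proposition 3, with $r=2^j$, gives a prior on signals of $\mathcal F_\lambda$ of norm larger than $\rho_\lambda$. Its statistic $\Lambda_j$ satisfies $E_0[\Lambda_j\phi]\ge1-\delta-o(1)$.

Take $N$ elements of $\mathcal J(L)$ at mutual distances larger than $CL$. By Proposition 3(b), their statistics are independent under $P_0$. Their average has variance at most $e^{(1-\tau)L}/N$, so (1) gives $N\le16\alpha e^{(1-\tau)L}$. Consequently
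$$|\mathcal J(L)|\le C\alpha Le^{(1-\tau)L}.\tag{9}$$
For a large integer $L_*$, it follows that
$$\sum_{j\ge0:\ L_j\ge L_*}e^{-L_j}\le\sum_{L>L_*}|\mathcal J(L)|\,e^{1-L}\le C\alpha\sum_{L>L_*}Le^{-\tau L}\le\alpha.$$
If $j<0$ and $L_j<\infty$, then $L_j\le2<L_*$, and $\phi$ has power at least $1-\delta$ at a signal of norm at most $2$. For small $\alpha$ this contradicts (2), and (9) shows that $\mathcal J(L_*)$ is empty. This proves (i) and the last assertion for (i). For (ii) it suffices to take $\alpha_*\le e^{-L_*}$.

*Part (i), ordered classes.* We only have to construct the priors. Put $\eta=\beta-1$, and choose $\beta_\gamma$ so close to one that $1-3\eta\ge(1+\tau)^{-2}$ and
$$\psi(tx)\le(1+\tau)\psi(x)\qquad\text{whenever } 1\le t\le1+2\eta\text{ and }tx\ge-1.\tag{10}$$
This is possible because $\psi(x)/x^2$ is positive, continuous and decreasing on $[-1,\infty[$. Fix $l_1$ such that $n_{l+1}\le(1+2\eta)n_l$ for $l\ge l_1$.

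Let $f$ be as above. Among the $\lceil1/\eta\rceil$ blocks starting at $l_1$, some block $l_0$ has energy at most $\eta\|f\|^2$. Define $f'$ to equal $f$ before block $l_0$. For $l\ge l_0$, fill block $l$ of $f'$ with the $n_l$ coefficients of $f$ of largest modulus in block $l+1$. Then $(1-3\eta)\|f\|^2\le\|f'\|^2\le\|f\|^2$.

Refine the partition by splitting the blocks before $l_0$ into singletons. This gives one of finitely many geometric partitions; let $K'$ be its functional. Since $\mathcal F_\lambda$ is ordered, it contains the symmetric class generated by $f'$ for the refined partition.

By (10) and Lemma 2(a), $K_l(f')\le(1+\tau)K_{l+1}(f)$ for $l\ge l_0$. By Lemma 2(b), each initial block has energy at most $CL$, and splitting these blocks adds at most $C\ln L$ to the information. Hence
$$K'\Big(\frac{f'}{1+\tau}\Big)\le\frac{(1+\tau)L+C\ln L}{(1+\tau)^2}\le L.$$
Apply Proposition 3 to $f'/(1+\tau)$ and the refined partition. We obtain a prior on signals of $\mathcal F_\lambda$ of norm at least $(1+\tau)\rho_\lambda$, and a statistic with properties (a)–(c). The rest of the proof is unchanged. $\square$
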